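# Learning the Best Context-Private Recommender: Minimax Regret for Lipschitz Contextual Bandits at Bounded Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommended item can reveal the context of the user who receives it. A recommender that prevents this cannot in general match the best unconstrained policy, so we ask how fast it can learn the best policy that is equally private. We require the law of each recommendation to change by a factor of at most $\exp(\varepsilon\|c-c'\|^\alpha)$ between contexts $c$ and $c'$. The case $\alpha=0$ is differential privacy, and $\alpha=1$ is metric privacy. Suppose that contexts have dimension $d_c$ and are i.i.d. with an unknown Lipschitz density, items have dimension $d_i$, mean rewards are Lipschitz, and $\varepsilon$ is at most a fixed constant. For every $\alpha\in[0,1]$ we prove that, up to logarithmic factors, the minimax regret over $T$ users is

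$$T^{1-\frac1{d_i+2}}+\varepsilon\,T^{1-\frac{1+\alpha}{d_c+d_i+2}}.$$

Thus, under metric privacy with fixed $\varepsilon$, optimal personalization is learned at the context-free rate exactly when $d_c\le d_i+2$. Under differential privacy, both dimensions are paid for in full. Our algorithm also protects the entire recommendation sequence, at an additional privacy cost of $T^{-1/(d_c+d_i+2)}$.

**Index Terms**—Recommender system, differential privacy, metric privacy, contextual bandit, item-cluster tree, minimax regret.

## 1 Introduction

### 1.1 Motivation

A personalized recommendation is a message about its recipient. Someone who sees it may infer the user's location, age or income. Zhou et al. [1] address this threat in a federated recommender built on a context partition and an item-cluster tree. They draw each item by the exponential mechanism, so that a user's *own* recommendation hides that user's context. They also assume that rewards are Lipschitz in the context. Under this assumption, an exponential mechanism scored by the true means hides nearby contexts better than distant ones, which is metric privacy [3].

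Regret in [1] is measured against the best item for each context. At a fixed privacy level, that regret cannot be sublinear in general. If two groups of users need different items, a private policy must often give one group the other's item [2, Claim 13]. The usual response is to stop protecting the user's own recommendation, which leaves the original threat in place.

We keep the protection and change the benchmark. The reward lost to privacy itself is unavoidable, but the reward lost to not knowing the users need not be. This leads to our question:

*How fast can a recommender that hides each user's context learn the best policy that does so, and how do the context and item dimensions enter the answer?*

### 1.2 Related Work and Technical Comparison

*Lipschitz bandits.* Write $d=d_c+d_i$. Against the unconstrained optimum, the minimax regret is of order $T^{1-1/(d+2)}$ with contexts [5], [6], and $T^{1-1/(d_i+2)}$ without them [7], up to logarithms. Regret against Lipschitz *policies* is studied in [14], [15]. With finitely many actions and adversarial losses, [15] obtains the exponent $\max\{\frac{d_c+2}{d_c+4},\frac{d_c}{d_c+1}\}$. That setting does not exploit smoothness of the rewards. Our rate comes from multiplying the smoothness of the policy by that of the reward.

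*Private bandits.* Following [2], work on contextual bandits mostly uses joint differential privacy, which exempts the user's own action. Recent examples are [8], [9]. Optimal private mechanisms for a *known* objective are studied in [10], [11]. Here the objective has to be learned from bandit feedback.

*Individual fairness.* Our constraint is also the multiplicative form of individual fairness [4]. Gillen et al. [12] compete with the best fair policy for linear rewards. Xue et al. [13] give upper and lower bounds under Lipschitz fairness constraints. These include a lower bound of order $T^{(d_c-2)/(d_c-1)}$ for an $\ell_1$ formulation, which arises from learning a boundary. Our constraint is multiplicative, our items form a continuum, and our lower bound arises from the search among items. We know of no earlier minimax rate for this problem.

*Techniques.* Our estimator adapts the multiscale analysis of smooth densities in Wasserstein distance [16]. The logarithmic barrier and the induction over epochs follow [17], [18]. Moment matching comes from [19], [20], and priors separated by a large ratio appear in tolerant testing [21]. We add two ingredients. One is a different item resolution for each context resolution. The other is the observation that privacy stops a learner from concentrating its tests of an item on a few contexts.

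### 1.3 Contributions

The following results hold under Assumption 1 below, for $\varepsilon$ at most a fixed constant.

1) We give a federated algorithm whose regret against the best private policy is within $O(\ln^3T)$ of the rate in the abstract (Theorem 3). Each recommendation is private, and the whole sequence is private up to a vanishing additive term (Theorems 1 and 2).

2) We prove a lower bound that matches up to a power of $\ln T$. It holds even for a centralized learner that protects only the current recommendation (Theorem 4).

3) For fixed $\varepsilon$, we show that contexts leave the regret exponent unchanged exactly when $d_c\le\alpha(d_i+2)$. We also determine the exponent under standard $\varepsilon$-differential privacy of the entire sequence (Corollary 1).

Section 2 states the model. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 compares the rates, and Section 6 concludes.

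## 2 Problem Formulation

### 2.1 System Model

**Items and users.** The item space is $\mathcal I=[0,1]^{d_i}$ and the context space is $\mathcal C=[0,1]^{d_c}$, with $d_i,d_c\ge1$. Both carry the maximum norm. Users $t=1,\dots,T$ arrive with independent contexts $c_t$ of density $p$. User $t$ receives an item $a_t$ and returns a reward $r_t\in[0,1]$. The reward is drawn from a fixed law that depends on $(c_t,a_t)$ and has mean $\mu(c_t,a_t)$.

**Agents and trusted third party (TTP).** Users are served by agents that share the item space and the user population. A TTP aggregates their statistics and distributes a common policy. The number $T$ counts users over all agents.

**Trees.** The context tree and the item-cluster tree are the trees of dyadic subcubes of $\mathcal C$ and $\mathcal I$. We call their nodes *cells* and *clusters*, respectively.

### 2.2 Adversary Model

Fix a constant $\varepsilon_0\ge1$, and let $0<\varepsilon\le\varepsilon_0$ and $0\le\alpha\le1$. Put $D_\alpha(c,c')=\|c-c'\|^\alpha$ for $c\ne c'$, and $D_\alpha(c,c)=0$.

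#### 2.2.1 Observer of One Recommendation

A *policy* $\pi$ is a Markov kernel from $\mathcal C$ to $\mathcal I$. It is *private* if

$$\pi(E\mid c)\le e^{\varepsilon D_\alpha(c,c')}\,\pi(E\mid c')\quad\text{for all }c,c'\text{ and Borel }E.\tag{1}$$

Let $\Pi$ be the set of private policies. It is closed under mixtures and under post-processing of the item.

For a learner, let $\pi_t(\cdot\mid c)$ be the law of $a_t$ given $c_t=c$ and all earlier contexts, items and rewards. The learner is *admissible* if $\pi_t\in\Pi$ always.

#### 2.2.2 Observer of All Recommendations

A user's record can also influence later items. To model this, fix a sequence of records, each consisting of a context and a reward function $\mathcal I\to[0,1]$. We compare the laws of $(a_1,\dots,a_T)$ on two sequences that differ in one record.

### 2.3 Performance Analysis

**Assumption 1.** The functions $\mu$ and $p$ are unknown. For a known $L\ge1$,

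$$|\mu(c,a)-\mu(c',a')|\le L(\|c-c'\|+\|a-a'\|),\qquad |p(c)-p(c')|\le L\|c-c'\|.$$

The condition on $p$ is additional to those in [1]. It gives $p\le L+1$, so $f_a(c)=p(c)\mu(c,a)$ is $L(L+2)$-Lipschitz in $c$.

**Regret.** The value of a policy is $V(\pi)=\int p(c)\int\mu(c,a)\,\pi(da\mid c)\,dc$. With $V^*=\sup_{\pi\in\Pi}V(\pi)$, define

$$R(T)=TV^*-\mathbb E\sum_{t=1}^Tr_t,\qquad \Psi(T)=T^{1-\frac1{d_i+2}}+\varepsilon T^{1-\frac{1+\alpha}{d+2}}.$$

Throughout, $\kappa=e^{\varepsilon_0}$, and unspecified constants depend only on $d_c,d_i,L,\varepsilon_0$. The *base measure* of $\pi$ is $\nu_\pi=\int\pi(\cdot\mid c)\,dc$, where the integral is with respect to Lebesgue measure.

**Lemma 1.** Let $\pi\in\Pi$ and let $\psi\ge0$ be bounded and measurable. Put $g(c)=\int\psi(a)\pi(da\mid c)$ and $\bar g=\int g(c)\,dc$. Then

$$\bar g/\kappa\le g(c)\le\kappa\bar g,\qquad |g(c)-g(c')|\le\kappa\varepsilon D_\alpha(c,c')\,\bar g.$$

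*Proof:* By (1), $g(c)\le e^{\varepsilon D_\alpha(c,c')}g(c')$. Since $D_\alpha\le1$, integrating over either argument gives the first claim. For the second, $g(c)-g(c')\le g(c)(1-e^{-\varepsilon D_\alpha(c,c')})\le\kappa\bar g\,\varepsilon D_\alpha(c,c')$. □

## 3 Proposed Algorithm

### 3.1 Algorithm Description

A private policy can respond only weakly to fine detail in the context. Such detail therefore needs to be estimated only roughly, and we can pool it over large item clusters. Accordingly, the algorithm pairs **fine context cells with coarse item clusters**, and coarse cells with fine clusters.

**Item grid.** Take the dyadic clusters whose side lies in $(\frac12T^{-1/(d_i+2)},T^{-1/(d_i+2)}]$, and let $\mathcal A$ be the set of their centers. Let $\Pi_{\mathcal A}$ be the set of private policies supported on $\mathcal A$. For such a policy, write $\pi_a(c)=\pi(\{a\}\mid c)$.

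**Paired resolutions.** Epoch $m\ge1$ serves $n=n_m=2^{m-1}$ users, and the last epoch may be cut short. Thus $n_m\le T$. Within an epoch, put

$$J=\Big\lfloor\frac{\log_2n}{d+2}\Big\rfloor,\qquad S_j=2^{jd_c},\qquad \beta_j=(S_j/n)^{1/(d_i+2)}\quad(0\le j\le J).$$

Let $\mathcal Q_j$ consist of the $S_j$ cells of side $2^{-j}$. Let $\mathcal B_j$ consist of the $K_j$ dyadic clusters whose side lies in $[\beta_j,2\beta_j)$. Direct calculation gives

$$n^{-1/(d_i+2)}\le\beta_j\le n^{-1/(d+2)},\qquad S_jK_j\le n\beta_j^2.\tag{2}$$

In particular, every cluster in $\mathcal B_j$ meets $\mathcal A$. Write $B_j(a)$ for the one that contains $a$.

Let $P_j$ average a function over the cells of $\mathcal Q_j$. Set $H_0=P_0$ and $H_j=P_j-P_{j-1}$ for $j\ge1$. Inner products and norms of functions are taken with respect to Lebesgue measure on $\mathcal C$.

**Parameters.** Let $T\ge2$, and let $\eta\in(0,1]$ be the privacy budget for learning. Put $\ell=\ln(6T^3)$ and

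$$\rho(n)=n^{-\frac1{d_i+2}}+\frac{n^{-\frac2{d_i+2}}}{\eta}+\varepsilon n^{-\frac{1+\alpha}{d+2}}+\frac{\varepsilon n^{-\frac{2+\alpha}{d+2}}}{\eta}.$$

Set $\gamma_m=C_1\ell^2\rho(n_m)$ and $\Gamma_m=\ell\gamma_m$, where the constant $C_1\ge4$ is fixed in Lemma 2. Note that $J+1\le\ell$.

**Algorithm 1.** Start with $\hat V_0\equiv0$. Epoch $m$ has four phases.

*Phase 1: Policy Selection.* The TTP publishes a maximizer $\sigma=\sigma_m$ over $\Pi_{\mathcal A}$ of

$$\hat V_{m-1}(\pi)+\gamma_m\sum_{j=0}^J\frac1{K_j}\sum_{B\in\mathcal B_j}\ln\nu_\pi(B).\tag{3}$$

*Phase 2: Item Recommendation.* Each agent draws $a_t\sim\sigma(\cdot\mid c_t)$ for its users.

*Phase 3: Aggregation.* If the epoch is completed, the TTP adds up the agents' partial sums. For all $j\le J$, $Q\in\mathcal Q_j$ and $B\in\mathcal B_j$, it releases

$$Z_{j,Q,B}=\sum_{t\text{ in epoch }m}\mathbf 1\{c_t\in Q,\ a_t\in B\}\,\frac{r_t\,\nu_\sigma(B)}{\sigma(B\mid c_t)}+\mathrm{Lap}\Big(\frac{2\kappa(J+1)}{\eta}\Big).\tag{4}$$

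The Laplace variables are independent.

*Phase 4: Model Update.* Define $F_{j,B}(c)=S_jZ_{j,Q,B}/(n\nu_\sigma(B))$ for $c\in Q$, and

$$\hat V_m(\pi)=\sum_{j=0}^J\sum_{a\in\mathcal A}\langle H_j\pi_a,\ F_{j,B_j(a)}\rangle.$$

The maximum in (3) exists. For $\alpha>0$, the set $\Pi_{\mathcal A}$ is compact by Lemma 1 and the Arzelà–Ascoli theorem, and the objective is upper semicontinuous. For $\alpha=0$, averaging over the cells of $\mathcal Q_J$ preserves both privacy and the objective, so the problem is finite-dimensional and compact. We fix a measurable choice of maximizer. The uniform policy has a finite objective, so $\nu_\sigma(B)>0$ for every cluster in (3).

### 3.2 Differential Privacy Framework

**Theorem 1.** Algorithm 1 is admissible.

*Proof:* Given the past, $\pi_t$ is a mixture of the possible policies $\sigma_m\in\Pi$. The mixing law does not depend on $c_t$, so $\pi_t\in\Pi$. □

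**Theorem 2.** Suppose that two record sequences differ in one record, whose contexts are $c$ and $c'$. Then the probability of any event concerning all recommendations and all released statistics changes by a factor of at most $\exp(\varepsilon D_\alpha(c,c')+\eta)$.

*Proof:* Fix the values of all items and statistics. This fixes every $\sigma_m$. The joint density is a product of one factor $\sigma_m(a_t\mid c_t)$ for each user and one Laplace density for each completed epoch.

Only two factors depend on the changed record. The user's own factor changes by at most $e^{\varepsilon D_\alpha(c,c')}$. By Lemma 1, each summand in (4) lies in $[0,\kappa]$, and a record enters one sum per level. The vector of sums therefore moves by at most $2\kappa(J+1)$ in $\ell_1$. As in [22], the Laplace density changes by at most $e^\eta$. □

### 3.3 Regret Analysis

The following quantity measures how poorly the policy of epoch $m$ explores the clusters that $\pi$ uses:

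$$X_m(\pi)=\sum_{j=0}^J\sum_{B\in\mathcal B_j}\frac{\nu_\pi(B)}{K_j\,\nu_{\sigma_m}(B)}.$$

**Lemma 2.** If $C_1$ is a large enough constant, then with probability at least $1-1/T$, for every completed epoch $m$ and every $\pi\in\Pi_{\mathcal A}$,

$$|\hat V_m(\pi)-V(\pi)|\le\tfrac1{16}\big(\Gamma_m+\gamma_mX_m(\pi)\big).$$

*Proof:* *Step 1: one statistic.* Condition on the earlier epochs, and write $p(Q)=\int_Qp$. The summands in (4) are i.i.d. and lie in $[0,\kappa]$. Their mean is

$$\nu_\sigma(B)\int_Qp(c)\sum_{a'\in B\cap\mathcal A}\frac{\sigma_{a'}(c)}{\sigma(B\mid c)}\,\mu(c,a')\,dc.\tag{5}$$

Their second moment is at most $\nu_\sigma(B)^2\int_Qp(c)/\sigma(B\mid c)\,dc\le\kappa\nu_\sigma(B)p(Q)$.

By Bernstein's inequality and the Laplace tail bound, with probability at least $1-3e^{-\ell}$,

$$|Z_{j,Q,B}-\mathbb EZ_{j,Q,B}|\le\sqrt{2\kappa n\nu_\sigma(B)p(Q)\ell}+3\kappa\ell^2/\eta.$$

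By (2), an epoch has at most $(J+1)n\le n^2$ statistics, so there are at most $2T^2$ in total. All these bounds thus hold together with probability at least $1-1/T$. We work on this event.

*Step 2: one cluster.* For $a\in B$, the integral in (5) differs from $\int_Qf_a$ by at most $2L\beta_jp(Q)$. Put $y_B=1/(K_j\nu_\sigma(B))$. By (2), $S_j/(n\nu_\sigma(B))\le\beta_j^2y_B$. Summing over $Q$ and using $\sum_Q\sqrt{p(Q)}\le\sqrt{S_j}$, we get

$$\begin{aligned}\|F_{j,B}-P_jf_a\|_1&\le2L\beta_j+\beta_j\sqrt{2\kappa\ell y_B}+3\kappa\ell^2\beta_j^2y_B/\eta\\&\le C\ell^2(\beta_j+\beta_j^2/\eta)(1+y_B).\end{aligned}\tag{6}$$

*Step 3: one policy.* Since the $P_j$ are nested orthogonal projections,

$$V(\pi)=\sum_{a\in\mathcal A}\Big[\sum_{j=0}^J\langle H_j\pi_a,P_jf_a\rangle+\langle\pi_a-P_J\pi_a,\ f_a-P_Jf_a\rangle\Big].$$

By Lemma 1 and the Lipschitz bound on $f_a$, the last inner products sum in absolute value to at most

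$$\kappa\varepsilon2^{-J\alpha}\cdot L(L+2)2^{-J}\le4\kappa L(L+2)\rho(n).$$

Let $w_0=1$ and $w_j=\varepsilon2^{-j\alpha}$ for $j\ge1$. Lemma 1 also gives $\|H_j\pi_a\|_\infty\le2\kappa w_j\nu_\pi(a)$. Together with (6), this yields

$$|\hat V_m(\pi)-V(\pi)|\le C\rho(n)+C\ell^2\sum_{j=0}^Jw_j\Big(\beta_j+\frac{\beta_j^2}\eta\Big)\Big(1+\sum_{B\in\mathcal B_j}\nu_\pi(B)y_B\Big).$$

For $q\in\{1,2\}$, the expression $\varepsilon2^{-j\alpha}\beta_j^q$ is exponential in $j$. On the real interval $0\le j\le\log_2n/(d+2)$ it is largest at an endpoint. Its endpoint values are $\varepsilon n^{-q/(d_i+2)}$ and $\varepsilon n^{-(q+\alpha)/(d+2)}$. Hence $w_j(\beta_j+\beta_j^2/\eta)\le\varepsilon_0\rho(n)$ for all $j$, including $j=0$.

The error is therefore at most $C'\ell^2\rho(n)(\ell+X_m(\pi))$ for a constant $C'$ that does not depend on $C_1$. Take $C_1=\max\{4,16C'\}$. □

The barrier in (3) now converts this bound into a bound on regret. Write $\Delta(\pi)=\sup_{\Pi_{\mathcal A}}V-V(\pi)$.

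**Lemma 3.** On the event of Lemma 2, $\Delta(\sigma_m)\le3\Gamma_m$ in every epoch.

*Proof:* Define $\Gamma_0$ using $n_0=1/2$. Then $\Gamma_0\ge4$. Also $\Gamma_{m-1}\le2\Gamma_m$, because every power in $\rho$ has exponent at least $-1$. We show by induction over completed epochs that

$$|\hat V_m(\pi)-V(\pi)|\le\tfrac14(\Delta(\pi)+\Gamma_m)\quad\text{for all }\pi\in\Pi_{\mathcal A}.\tag{7}$$

This holds for $m=0$, since $0\le V\le1$. Suppose it holds for $m-1$. The derivative of (3) at $\sigma_m$ in the direction of $\pi$ is nonpositive. Therefore

$$\begin{aligned}0\le\gamma_mX_m(\pi)&\le(J+1)\gamma_m+\hat V_{m-1}(\sigma_m)-\hat V_{m-1}(\pi)\\&\le2\Gamma_m+\tfrac54\Delta(\pi)-\tfrac34\Delta(\sigma_m).\end{aligned}$$

Letting $\Delta(\pi)\to0$ gives $\Delta(\sigma_m)\le\frac83\Gamma_m$. If the epoch is completed, the same inequality and Lemma 2 bound the error of $\hat V_m$ by $\frac1{16}(3\Gamma_m+\frac54\Delta(\pi))$. This proves (7). □

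**Theorem 3.** Under Assumption 1, for $0<\varepsilon\le\varepsilon_0$ and $0\le\alpha\le1$, Algorithm 1 satisfies $R(T)\le C\,T\rho(T)\ln^3T$. In particular, if $T^{-1/(d+2)}\le\eta\le1$, then

$$R(T)\le C\,\Psi(T)\ln^3T.$$

*Proof:* Rounding items to $\mathcal A$ preserves privacy and loses at most $LT^{-1/(d_i+2)}$ in value. The failure event of Lemma 2 contributes at most $1$ to the regret. By Lemma 3,

$$R(T)\le1+LT^{1-1/(d_i+2)}+3C_1\ell^3\sum_mn_m\rho(n_m).$$

Every power of $n$ in $n\rho(n)$ has exponent at least $1/4$, so the sum is $O(T\rho(T))$. If $\eta\ge T^{-1/(d+2)}$, the second and fourth terms of $\rho(T)$ are at most the first and third, respectively. Hence $T\rho(T)\le2\Psi(T)$. □

**Communication and Space.** There are $O(\ln T)$ aggregations. By (2), each releases $O(T^{d/(d+2)}\ln T)$ numbers. Phase 1 is a concave maximization, and we make no claim about its running time.

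## 4 Lower Bound

We hide one item cluster that is valuable for personalization among many that are much less so. Every item has the same average reward over users. Moreover, the rewards of the valuable cluster fluctuate across contexts with the same low-order moments as those of the others.

### 4.1 Hard Instances

Let $\varphi(x)=\prod_{q\le d_c}\sin(2\pi x_q)$, $\psi(y)=\prod_{q\le d_i}\sin(\pi y_q)$ and $\Lambda=2\pi d$. Both functions are $\Lambda$-Lipschitz and vanish on the boundary of their unit cubes. Also $0\le\psi\le1$, $\int\varphi=0$ and $\int\varphi^2=2^{-d_c}$.

For an integer $N$, put $h=1/N$ and $u=h/\Lambda$. Tile $\mathcal C$ by $S=N^{d_c}$ cells $Q$ and $\mathcal I$ by $K=N^{d_i}$ clusters $B$, all of side $h$. Let $\varphi_Q$ and $\psi_B$ be the rescaled copies of $\varphi$ and $\psi$, extended by zero. For $\theta\in[-1,1]^{S\times K}$, take $p\equiv1$ and Bernoulli rewards with mean

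$$\mu_\theta(c,a)=\tfrac12+u\sum_{Q,B}\theta_{Q,B}\,\varphi_Q(c)\psi_B(a).$$

These instances satisfy Assumption 1 with $L=1$. Put

$$\bar\theta_B=\frac1S\sum_Q|\theta_{Q,B}|,\qquad G=\varepsilon h^\alpha u,\qquad c_0=\frac{2^{-d_c}}{4\Lambda\varepsilon_0}.$$

**Lemma 4.** (a) Every $\pi\in\Pi$ satisfies $V(\pi)-\frac12\le\kappa G\sum_B\nu_\pi(B)\bar\theta_B$.

(b) For every cluster $B$, $V^*-\frac12\ge c_0G\bar\theta_B$.

*Proof:* (a) By Lemma 1, the function $g_B(c)=\int\psi_B(a)\pi(da\mid c)$ oscillates by at most $\kappa\varepsilon h^\alpha\nu_\pi(B)$ on a cell. Since $\int\varphi_Q=0$, we get $|\langle g_B,\varphi_Q\rangle|\le\kappa\varepsilon h^\alpha\nu_\pi(B)/S$. Multiply by $u|\theta_{Q,B}|$ and sum.

(b) Define

$$v(c)=\frac{\varepsilon h^\alpha}{4\Lambda\varepsilon_0}\sum_Q\operatorname{sign}(\theta_{Q,B})\varphi_Q(c).$$

Then $|v|\le\frac14$, and

$$|v(c)-v(c')|\le\frac{\varepsilon h^\alpha}{4\Lambda}\min\Big\{2,\frac{\Lambda\|c-c'\|}h\Big\}\le\frac\varepsilon4D_\alpha(c,c').$$

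Recommend the center of $B$ with probability $\frac12+v(c)$, and a corner of $B$ otherwise. Both probabilities are at least $\frac14$, so this policy is private. The center has $\psi_B=1$ and the corner has mean reward $\frac12$. The value of the policy is thus exactly $\frac12+c_0G\bar\theta_B$. □

Parts (a) and (b) differ by a constant factor. We therefore need two priors whose mean absolute values differ by a larger factor.

**Lemma 5.** For every $\delta\in(0,1)$ there is an integer $s$ with the following property. For every $k\ge1$ there are symmetric laws $\omega_0,\omega_1$ on $[-1,1]$ whose moments of order less than $2k$ agree, and whose mean absolute values $z_0,z_1$ satisfy

$$z_1\ge k^{-s}/2,\qquad z_0\le\delta z_1.$$

*Proof:* Choose $s\ge4$ with $2\sum_{i\ge2}i^{2-s}\le\delta$. For $1\le i\le k$, put

$$x_i=(i/k)^s,\qquad\lambda_i=\prod_{j\le k,\ j\ne i}\frac1{1-(i/j)^{2s}}.$$

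Lagrange interpolation at the points $x_i^2$ gives

$$\sum_i\lambda_i\,q(x_i^2)=q(0)\quad\text{for every polynomial }q\text{ of degree less than }k.\tag{8}$$

Clearly $\lambda_1\ge1$. For $j>i$, we have $1-(i/j)^{2s}\ge1-(i/j)^2$. For $j<i$, we have $(i/j)^{2s}-1\ge(i/j)^{2s-2}((i/j)^2-1)$. Keeping the extra factor only for $j=1$, we obtain for $i\ge2$

$$|\lambda_i|\le i^{2-2s}\prod_{j\le k,\ j\ne i}\frac{j^2}{|j^2-i^2|}=i^{2-2s}\,\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2i^{2-2s}.$$

Let $W=\sum_{\lambda_i>0}\lambda_i$. By (8) with $q=1$, $W=1+\sum_{\lambda_i<0}|\lambda_i|\le2$.

Under $\omega_1$, the absolute value equals $x_i$ with probability $\lambda_i/W$, for each positive $\lambda_i$. Under $\omega_0$, it equals $0$ with probability $1/W$, and $x_i$ with probability $|\lambda_i|/W$ for each negative $\lambda_i$. The sign is uniform under both laws.

Odd moments vanish, and even moments of order less than $2k$ agree by (8). Finally, $z_1\ge x_1/W\ge k^{-s}/2$, and

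$$z_0\le\frac{x_1}W\sum_{i\ge2}2i^{2-s}\le\delta z_1.\qquad\square$$

**Lemma 6.** Let $\tau=\lfloor1/(16u^2)\rfloor$. Draw $\vartheta\sim\omega_b$, and then draw $\tau$ independent signs with mean $2u\vartheta$. The laws of these signs for $b=0$ and $b=1$ are within total variation distance $4^{-k}$.

*Proof:* Relative to the uniform law on $\xi\in\{\pm1\}^\tau$, the density is

$$\sum_{U\subseteq\{1,\dots,\tau\}}\mathbb E_{\omega_b}[(2u\vartheta)^{|U|}]\prod_{i\in U}\xi_i.$$

The moments of the two priors agree below order $2k$, and they never differ by more than $1$. By Parseval's identity, the squared $L^2$ distance between the densities is at most

$$\sum_{q\ge2k}\binom\tau q(4u^2)^q\le\sum_{q\ge2k}4^{-q}=\tfrac43\,16^{-k}.$$

Total variation is at most half the $L^2$ distance. □

### 4.2 Regret Bound Analysis

**Theorem 4.** There are constants $c,s,T_0>0$ such that the following holds for all $T\ge T_0$, $0<\varepsilon\le\varepsilon_0$ and $0\le\alpha\le1$. Every admissible learner has, on some instance that satisfies Assumption 1,

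$$R(T)\ge c\,\Psi(T)/\ln^sT.$$

*Proof:* It suffices to prove the bound for each term of $\Psi$ separately.

For the first term, take $p\equiv1$ and rewards that do not depend on the context. Constant policies are private, so $V^*$ is the best mean reward, and contexts only supply independent randomness. For large $T$, every bandit algorithm has regret $\Omega(T^{(d_i+1)/(d_i+2)})$ on some $1$-Lipschitz mean function on $[0,1]^{d_i}$ [7].

For the second term, set

$$\delta=\frac{c_0}{22\kappa},\qquad k=\lceil\log_2T\rceil,\qquad N=\big\lceil(2\kappa T/\delta)^{1/(d+2)}\big\rceil,$$

and take $s,\omega_0,\omega_1$ from Lemma 5. Under $\mathbb P_\varnothing$, all entries of $\theta$ are i.i.d. from $\omega_0$. Under $\mathbb P_B$, the entries in column $B$ are instead i.i.d. from $\omega_1$. The conditions on $T$ below do not involve $\varepsilon$ or $\alpha$.

*Step 1: reward tapes.* Given $\theta$, assign to each pair $(Q,B)$ a tape of i.i.d. signs with mean $2u\theta_{Q,B}$. When $c_t\in Q$ and $a_t\in B$, read the next sign on that tape. Multiply it by an independent sign with mean $\varphi_Q(c_t)\psi_B(a_t)$, and return reward $1$ if the product is positive and $0$ otherwise. This generates the correct rewards.

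Let $Y_{Q,B}$ count the signs read from tape $(Q,B)$, and put $M_B=\sum_{t\le T}\nu_{\pi_t}(B)$. Define the event

$$\mathcal E_B=\{M_B\le T/(\delta K)\ \text{ and }\ Y_{Q,B}\le\tau\text{ for all }Q\}.$$

*Step 2: privacy spreads the samples.* Since $\sum_BM_B=T$, at most $\delta K$ clusters have $M_B>T/(\delta K)$. Fix a cluster $B$ with $\mathbb P_\varnothing(M_B>T/(\delta K))\le\delta$.

By admissibility and Lemma 1, round $t$ reads tape $(Q,B)$ with conditional probability at most $\kappa\nu_{\pi_t}(B)/S$. The running value of $\exp(Y_{Q,B}-2\kappa M_B/S)$ is therefore a supermartingale. By Markov's inequality,

$$\mathbb P_\varnothing\big(Y_{Q,B}>\tau,\ M_B\le T/(\delta K)\big)\le\exp\Big(\frac{2\kappa T}{\delta KS}-\tau\Big)\le e^{-N^2}.$$

Here we used $2\kappa T/(\delta KS)\le N^2$ and $\tau\ge2N^2$. A union bound over $Q$ gives $\mathbb P_\varnothing(\mathcal E_B)\ge1-2\delta$ for large $T$.

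*Step 3: the valuable cluster is missed.* Stop the run if it requests more than $\tau$ signs from a tape in column $B$; in that case $\mathcal E_B$ fails. Thus $\mathcal E_B$ is determined by the first $\tau$ signs of these $S$ independent tapes and by the remaining randomness. The remaining randomness is independent of these tapes and has the same law under both measures. By Lemma 6, for large $T$,

$$\mathbb P_B(\mathcal E_B)\ge1-2\delta-S4^{-k}\ge1-3\delta.$$

Consequently, $\mathbb E_BM_B\le T/(\delta K)+3\delta T\le4\delta T$ for large $T$.

*Step 4: regret.* Under $\mathbb P_B$, call $\theta$ *typical* if $\bar\theta_B\le2z_1$ and $\bar\theta_{B'}\le2\delta z_1$ for all $B'\ne B$. By Lemma 5 and Hoeffding's inequality, $\theta$ is atypical with probability at most $K\exp(-2S\delta^2z_1^2)$. This is at most $\delta z_1$ for large $T$, because $S\ge T^{1/(d+2)}$ and $z_1\ge k^{-s}/2$.

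Lemma 4(a) now gives

$$\mathbb E_B\sum_t\big(V(\pi_t)-\tfrac12\big)\le\kappa G\big(2\delta z_1T+2z_1\mathbb E_BM_B+\delta z_1T\big)\le11\kappa\delta Gz_1T=\tfrac12c_0Gz_1T.$$

Lemma 4(b) gives $\mathbb E_B(V^*-\frac12)\ge c_0Gz_1$. Hence the regret averaged over $\theta$ is at least

$$\tfrac12c_0Gz_1T\ge\frac{c_0}{4\Lambda}\,\varepsilon N^{-(1+\alpha)}k^{-s}T\ge c\,\varepsilon\,T^{1-\frac{1+\alpha}{d+2}}/\ln^sT.$$

Some $\theta$ attains at least this average. □

For $\alpha=0$, the additive budget $\eta$ in Theorem 2 can be absorbed into $\varepsilon$.

**Corollary 1.** Let $\alpha=0$ and fix $\varepsilon>0$. Under Assumption 1, consider learners whose entire recommendation sequence is $\varepsilon$-differentially private with respect to one record. Their minimax regret against the best private policy is $T^{1-1/(d+2)}$, up to logarithmic factors.

*Proof:* Changing $c_t$ does not affect $a_1,\dots,a_{t-1}$. Such a learner is therefore admissible, after modification on null sets, and Theorem 4 applies.

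For the upper bound, let $\eta=T^{-1/(d+2)}$, with $T$ so large that $b=\eta/(1-e^{-\varepsilon})<1$. Run Algorithm 1 at level $\varepsilon-\eta$ with learning budget $\eta$. It is $\varepsilon$-differentially private by Theorem 2.

It remains to compare the benchmarks. For $\pi\in\Pi$, let $\pi'=(1-b)\pi+b\nu_\pi$. The probability $\nu_\pi(E)$ is at least $\inf_c\pi(E\mid c)$. Hence the likelihood ratios of $\pi'$ are at most

$$1+(1-b)(e^\varepsilon-1)=e^\varepsilon(1-\eta)\le e^{\varepsilon-\eta}.$$

Moreover, $\pi(\cdot\mid c)\ge e^{-\varepsilon}\nu_\pi$, so $V(\pi)-V(\pi')\le b(1-e^{-\varepsilon})=\eta$. Lowering the privacy level thus adds at most $\eta T=T^{1-1/(d+2)}$ to the bound of Theorem 3. □

**Remark 1.** Neither ignoring the context nor using an exponential mechanism at a fixed temperature reaches the benchmark. Take $p\equiv1$ and $\mu=\frac12+\zeta\varphi(c)\psi(a)$ with $0<\zeta\le1/\Lambda$. Lemma 4(b) with $N=1$ gives $V^*\ge\frac12+c_0\varepsilon\zeta$, while every context-free policy has value $\frac12$.

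Now let $\pi(da\mid c)\propto e^{\beta\mu(c,a)}\nu(da)$, for a fixed $\beta>0$ and any probability measure $\nu$. Its density relative to $\nu$ lies within $e^{\pm2\beta\zeta}$, so its value is at most $\frac12+\zeta(e^{2\beta\zeta}-1)$. For small $\zeta$ its regret is linear, even though it uses the true means.

## 5 Comparison of Rates

For fixed $\varepsilon$, Theorems 3 and 4 give the regret exponent

$$1-\frac1{\max\{d_i+2,\ (d_c+d_i+2)/(1+\alpha)\}}.$$

It equals the context-free exponent exactly when $d_c\le\alpha(d_i+2)$. Table 1 evaluates this formula; it reports no experiments. Its last row uses the dimensions from the experiments in [1].

**TABLE 1: Minimax Regret Exponents for Fixed $\varepsilon$.**

| $(d_c,d_i)$ | No contexts | Metric privacy ($\alpha=1$) | Differential privacy ($\alpha=0$) |
|---|---|---|---|
| $(1,1)$ | $2/3$ | $2/3$ | $3/4$ |
| $(2,5)$ | $6/7$ | $6/7$ | $8/9$ |
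| $(7,5)$ | $6/7$ | $6/7$ | $13/14$ |
| $(9,5)$ | $6/7$ | $7/8$ | $15/16$ |

Each column has its own benchmark. A smaller exponent means that this benchmark is learned faster, not that it earns more reward. The last column coincides with the exponent of the unconstrained contextual problem. Differential privacy therefore shrinks the policy class without making it polynomially easier to learn.

## 6 Conclusion

We determined, up to logarithmic factors, how fast a recommender that hides the user's context can learn the best policy with the same guarantee. The result covers Lipschitz rewards, Lipschitz context densities and bounded $\varepsilon$. For fixed $\varepsilon$, metric privacy makes up to $d_i+2$ context dimensions free, whereas under differential privacy every context dimension raises the exponent. We have not determined the rates for rough context densities or for $\varepsilon$ growing with $T$. It also remains open whether the additive term $\eta$ in Theorem 2 can be removed at the same regret when $\alpha>0$.

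## References

[1] P. Zhou, K. Wang, L. Guo, S. Gong, and B. Zheng, "A privacy-preserving distributed contextual federated online learning framework with big data support in social recommender systems," *IEEE TKDE*, DOI 10.1109/TKDE.2019.2936565.

[2] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *Proc. NeurIPS*, 2018.

[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Proc. PETS*, 2013.

[4] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel, "Fairness through awareness," in *Proc. ITCS*, 2012.

[5] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.

[6] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[7] S. Bubeck, G. Stoltz, and J. Y. Yu, "Lipschitz bandits without the Lipschitz constant," in *Proc. ALT*, 2011.

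[8] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592.

[9] X. Zhou, "A simple weighted regression for private linear contextual bandits," arXiv:2612.04644.

[10] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *JMLR*, vol. 17, 2016.

[11] N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Optimal geo-indistinguishable mechanisms for location privacy," in *Proc. CCS*, 2014.

[12] S. Gillen, C. Jung, M. Kearns, and A. Roth, "Online learning with an unknown fairness metric," in *Proc. NeurIPS*, 2018.

[13] G. Xue, F. Wang, F. Jiang, Z. Zhao, and Y. Yu, "Optimal learning in fairness-aware contextual bandits," arXiv:2611.00979.

[14] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *Proc. COLT*, 2017.

[15] D. J. Foster and A. Krishnamurthy, "Contextual bandits with surrogate losses: Margin bounds and efficient algorithms," in *Proc. NeurIPS*, 2018.

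[16] J. Niles-Weed and Q. Berthet, "Minimax estimation of smooth densities in Wasserstein distance," *Ann. Statist.*, vol. 50, 2022.

[17] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," in *Proc. ICML*, 2014.

[18] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, vol. 47, 2022.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[20] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[21] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," in *Proc. COLT*, 2022.

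[22] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.
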